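# Root-$n$ Reward Inference under Nonparametric Annotator Rationality: A Staircase of Efficiency Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reward models for large language models (LLMs) are learned from comparisons made by annotators of unequal reliability. Liu, Lu and Sun (2025) proved convergence and asymptotic normality of a reward estimator in this setting. They assumed that rationality lies in a known finite-dimensional linear family, that the algorithm starts near the truth, and that reward and rationality are weakly coupled. We remove all three conditions. Rationality may be any $\beta$-Hölder function of $p$ covariates, for any $\beta>0$, provided that the assignment of comparisons varies smoothly enough across annotators. Independent assignment always qualifies. An alternating algorithm gives a root-$n$, asymptotically normal estimator with an explicit covariance $V_k$, where $k=\max\{1,\lfloor p/(2\beta)\rfloor\}$. No estimator with a locally uniform limit law has a smaller covariance. The optimal covariance is thus a step function of the smoothness, with steps at $\beta=p/4,p/6,p/8,\dots$, and the classical information bound is attainable exactly when $\beta>p/4$. For $\beta\le p/4$, our smoothness condition on the assignment is also necessary.

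## 1 Introduction

Reinforcement learning from human feedback fits a reward model to pairwise comparisons of LLM responses. Annotators differ in care and expertise. The scale heterogeneity model describes this by multiplying the reward by a rationality $\sigma(x)$ that depends on the annotator's covariates $x$.

Liu, Lu and Sun (2025), henceforth LLS, developed inference for this model. Their Theorems 1 and 2 show that alternating gradient descent converges at rate $n^{-1/2}$ and is asymptotically normal. Both theorems require that $\sigma=\psi_0+\gamma^\top\psi$ for finitely many known features, that the starting point is close to the unknown parameter, and that the cross block of the information matrix is small (their Assumption 4).

The first requirement is the most serious, because heterogeneity that the features miss does not average out.

**Example 1.** Two equally large groups have rationalities $1+\epsilon$ and $1-\epsilon$, and the features cannot tell them apart. Let $\mu$ be the logistic function. At reward difference $r$, the pooled preference probability is
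$$\mu(r)+\tfrac12\epsilon^2r^2\mu''(r)+O(\epsilon^4).$$
The correction pulls every probability towards $1/2$. Once $\epsilon\gg n^{-1/4}$, it is of larger order than the length of a confidence interval.

Adding features does not solve the problem by itself. A $\beta$-smooth function of $p$ covariates can be estimated only at rate $n^{-\beta/(2\beta+p)}$, which is faster than $n^{-1/4}$ only if $\beta>p/2$. For Lipschitz rationality this allows a single covariate. We ask which confidence intervals for rewards remain possible at lower smoothness, and how short they can be.

### 1.1 Major Contribution

- **Method.** We give an algorithm that alternates between local logistic regressions for the rationality and a closed-form update of the reward. It computes its own starting point and needs no coupling condition.
- **Convergence and inference.** For every $\beta>0$, the estimator is root-$n$ consistent and asymptotically normal, uniformly over the Hölder ball, and its covariance $V_k$ can be estimated (Theorems 1 and 2).
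- **Optimality.** The matrix $V_k$ is the exact efficiency bound at every smoothness (Theorem 3). The smoothness condition on the assignment is sharp whenever $\beta\le p/4$ (Theorem 4). The steps of the bound are strict under independent assignment and nonconstant rationality (Theorem 5).

These results use regularity conditions on the design that LLS do not need, stated in Assumptions 2 and 3. Proposition 1 returns to their finite-dimensional model without those conditions. It removes weak coupling in general, and removes the oracle initialization under a rank condition.

As in LLS, the reward dimension is fixed. The nonparametric guarantees are asymptotic, and we report no numerical experiments.

### 1.2 Related Literature

**Heterogeneous Human Preferences.** Scale heterogeneity is studied in discrete choice by Fiebig et al. (2010) and in rank aggregation by Jin et al. (2020). Liu, Shi and Sun (2026) survey heterogeneity in reward learning. The closest work is LLS. If annotators are assigned independently of comparisons, discarding $x$ leaves a single-index model of the kind treated by Klein and Spady (1993). Their approach estimates only the direction of the reward parameter and does not use the annotator covariates.

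**Inference with Rough Nuisance Functions.** First-order debiasing (Chernozhukov et al., 2018) with a rate-optimal pilot needs $\beta>p/2$ here. The threshold $p/4$ is familiar from quadratic functionals (Bickel and Ritov, 1988; Birgé and Massart, 1995). Conditions on a sum of two smoothness indices appear in Robins et al. (2008, 2009) and Newey and Robins (2018). In those problems the root-$n$ rate is lost below the threshold. Ritov and Bickel (1990) showed that information bounds need not be attainable. In our model the rate survives below $p/4$, and the optimal covariance changes instead. We know of no earlier result that establishes such a sequence of exact bounds.

Several of our tools are known:

- Scores orthogonal to several nuisance derivatives are constructed by Waterman and Lindsay (1996), Mackey, Syrgkanis and Zadik (2018), Bonhomme, Jochmans and Weidner (2024), and Jin, Mackey and Syrgkanis (2025). With a rate-optimal pilot, orthogonality of order $k$ needs $\beta>p/(2k)$. This is one full step short of our range $\beta>p/(2k+2)$.
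- We gain that step with the generalized jackknife (Schucany, Gray and Owen, 1971; Dhaene and Jochmans, 2015). Chang and Kuchibhotla (2026) review related corrections.
- The lower bound combines the random-bump priors of Birgé and Massart (1995) and Robins et al. (2009) with the local expansion of mixtures (Chesher, 1984; Marriott, 2002).

### 1.3 Paper Organization

Section 2 sets up the model and Section 3 gives the algorithm. Section 4 states the theory, Section 5 gives two applications, and Section 6 works out an example. Proofs are in the supplementary material.

## 2 Problem Formulation

A prompt $s$ and a response $a$ have reward $r_{\theta_*}(s,a)=\theta_*^\top\phi(s,a)$, where $\phi$ is known and $\theta_*\in\mathbb R^d$. An annotator with covariates $x\in[0,1]^p$ compares $a^{(0)}$ and $a^{(1)}$, and $y=1$ records a preference for $a^{(1)}$. With $z=\phi(s,a^{(1)})-\phi(s,a^{(0)})$ and $\mu(u)=1/(1+e^{-u})$, the model is
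$$\mathbb P(y=1\mid x,z)=\mu\big(\sigma_*(x)\,\theta_*^\top z\big).\tag{1}$$
We observe $n$ independent copies of $(x,z,y)$.

Only the product $\sigma_*\theta_*$ enters (1). We measure rewards on the scale of the average annotator:
$$\mathbb E\,\sigma_*(x)=1.\tag{2}$$
This is the normalization of LLS when $\psi_0\equiv1$ and $\psi$ is centered. Individual rationalities may be zero or negative.

Write $f$ for the density of $x$, $Q_x$ for the law of $z$ given $x$, and $Q[F]=\int F\,dQ$. Both $f$ and $Q_x$ are unknown. The Hölder norm $\|\cdot\|_\beta$ is the sum of the sup norms of the derivatives of order at most $\lceil\beta\rceil-1$ and the Hölder constants, with exponent $\beta+1-\lceil\beta\rceil$, of those of top order.

## 3 Reward Learning with Nonparametric Rationality

Fix constants $A>1$ and $\beta,\beta'>0$.

**Assumption 1.** $\|\phi(s,a)\|\le A$ and $A^{-1}\le\|\theta_*\|\le A$.

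**Assumption 2.** $\|\sigma_*\|_\beta\le A$ and $A^{-1}\le f\le A$.

Assumption 2 replaces the linear rationality model. The density $f$ need not be smooth.

**Assumption 3.** Every $Q_x$ belongs to a fixed weakly compact set $\mathcal Q$ of laws on $\{\|z\|\le2A\}$, none of which is concentrated on a Lebesgue-null set. For a fixed integer $j_0$ and all smooth $F$ on this ball, the function $x\mapsto Q_x[F]$ has $\|\cdot\|_{\beta'}$-norm at most $A\|F\|_{C^{j_0}}$.

LLS regard $x$ and $z$ as independent in the LLM application. In that case the smoothness requirement holds for every $\beta'$. We write $\mathcal P$ for the set of laws satisfying (1), (2) and Assumptions 1–3.

The algorithm uses weights that are insensitive to errors in the rationality. Define the analytic function $\omega$ by $\omega(u^2)=\mu'(u)$. For a rationality value $u$, a reward difference $r=\theta^\top z$ and an integer $k\ge1$, put
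$$w=\mu'(ur),\qquad b_j=r^{2j-1}\omega^{(j-1)}(u^2r^2),\qquad B=(b_1,\dots,b_k)^\top .$$
Thus $b_1=rw$. Expanding $\partial_a\mu(ar)=r\,\omega(a^2r^2)$ in powers of $a^2-u^2$ and integrating gives, on bounded sets,
$$\mu(u'r)-\mu(ur)=\nu^\top B+O(|u'-u|^{k+1}),\qquad \nu_j=\int_u^{u'}\frac{(a^2-u^2)^{j-1}}{(j-1)!}\,da.\tag{3}$$
In particular $\nu_1=u'-u$.

For a triple $(u,\theta,Q)$, where $Q$ is a law of $z$ or any linear functional, define
$$G=Q[BB^\top/w],\qquad D=u\,Q[Bz^\top],\qquad H=u^2Q[wzz^\top],$$
$$S=H-D^\top G^{-1}D,\qquad c=D^\top G^{-1}e_1,\qquad g=e_1^\top G^{-1}e_1,$$
where $e_1$ is the first basis vector of $\mathbb R^k$. The weights are
$$\chi_1(z)=uz-D^\top G^{-1}B/w,\qquad \chi_2(z)=e_1^\top G^{-1}B/w.\tag{4}$$
Direct substitution shows that
$$\begin{gathered}Q[\chi_1B^\top]=0,\quad Q[\chi_2B^\top]=e_1^\top,\quad Q[uw\chi_1z^\top]=S,\quad Q[uw\chi_2z^\top]=c^\top,\\ Q[w\chi_1\chi_1^\top]=S,\quad Q[w\chi_1\chi_2]=0,\quad Q[w\chi_2^2]=g.\end{gathered}\tag{5}$$

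Let $\bar S,\bar c,\bar g$ be the expectations of $S,c,g$ at the true triple $(\sigma_*(x),\theta_*,Q_x)$. Define
$$\mathcal I_k=\bar S+\bar c\,\bar c^\top/\bar g,\qquad V_k=\mathcal I_k^{-1}+\operatorname{Var}(\sigma_*(x))\,\theta_*\theta_*^\top.\tag{6}$$

**Lemma 1.** *Fix $k$. The eigenvalues of $G$ are bounded away from zero and infinity for $|u|\le2A$, $(2A)^{-1}\le\|\theta\|\le2A$ and $Q\in\mathcal Q$. The same holds for $\mathcal I_k$ over $\mathcal P$. Moreover, $\bar c^\top\theta_*=1$, $\mathcal I_k\theta_*=\bar c/\bar g$, and for $\zeta\in\mathbb R^d$,*
$$\zeta^\top\mathcal I_k\zeta=\min_{\nu(\cdot):\ \mathbb E\nu_1(x)=0}\ \mathbb E\big[\{\sigma_*(x)\,w\,\zeta^\top z+\nu(x)^\top B\}^2/w\big].\tag{7}$$

For $k=1$, (7) is the Schur complement $\tilde{\mathcal I}$ of LLS, with $\psi$ enlarged to all centered functions of $x$. For larger $k$, the local moments of unresolved heterogeneity up to order $k$ act as further nuisance parameters. The second term of $V_k$ arises because the law of $x$ in (2) is unknown. It does not depend on $k$.

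To specify the algorithm, suppose that $\beta+\beta'>p/2$ and set
$$k=\max\{1,\lfloor p/(2\beta)\rfloor\}.\tag{8}$$
Then $(k+1)\beta>p/2$, so we can choose $\kappa>0$ with
$$\kappa\le\min\Big\{\frac16,\frac{\min(\beta,\beta',1)}{2p}\Big\},\qquad(1-3\kappa)\min\{(k+1)\beta,\ \beta+\beta'\}>\frac p2.$$
Put
$$T=\Big\lceil\frac1{2\kappa}\Big\rceil,\qquad m=\lceil n^{2\kappa}\rceil,\qquad h=\frac1{\lceil n^{(1-3\kappa)/p}\rceil},\qquad\lambda_l=\prod_{1\le j\le T,\ j\ne l}\frac l{l-j}.$$
Cut $[0,1]^p$ into $K=h^{-p}$ cubic cells. Let $M(x)$ list the monomials of degree less than $\max(\beta,\beta')$, in coordinates that rescale the cell of $x$ to the unit cube.

**Algorithm 1: Reward Learning with Alternating Local Fits**

1. Split the sample into folds $F_0,\dots,F_T,E_1,\dots,E_{T-1}$ of size $\lfloor n/\log n\rfloor$, and a fold $E_T$ containing the rest.
2. In each cell, fit a logistic regression of $y$ on $z$ to the first $m$ observations of $F_0$, with coefficient norm at most $A^2$. Let $\theta_0$ be the average of the fitted vectors, weighted by the cell frequencies in $F_0$.
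3. For $t=1,\dots,T$, carry out the following two steps.

   *Rationality step.* In each cell and for each $l\le T$, take the first $lm$ observations of $F_t$. Fit a logistic regression of $y$ on $(\theta_{t-1}^\top z)M(x)$ over coefficients $\gamma$ with $|\gamma^\top M|\le2A$ on the cell, and set $\hat\sigma_l(x)=\hat\gamma^\top M(x)$. On the same observations, let $\hat Q_{l,x}[F]$ be the least-squares fit of $F(z)$ on $M$, evaluated at $x$.

   *Reward step.* For $i\in E_t$, let $\chi_1^{il},\chi_2^{il}$ be the weights (4) for $(\hat\sigma_l(x_i),\theta_{t-1},\hat Q_{l,x_i})$, evaluated at $z_i$. With $\hat e_{il}=y_i-\mu(\hat\sigma_l(x_i)\theta_{t-1}^\top z_i)$, compute
   $$U_1=\frac1{|E_t|}\sum_{i\in E_t}\sum_{l=1}^T\lambda_l\chi_1^{il}\hat e_{il},\qquad U_2=\frac1{|E_t|}\sum_{i\in E_t}\sum_{l=1}^T\lambda_l\{\hat\sigma_l(x_i)+\chi_2^{il}\hat e_{il}\}.$$
   Form $\hat{\mathcal I}$ as in (6) from the averages over $E_t$ of the fitted $S,c,g$ with $l=1$. Set
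   $$\theta_t=\hat{\mathcal I}^{-1}U_1+U_2\,\theta_{t-1}.$$
4. Output $\theta_T$ and $\hat V=\hat{\mathcal I}^{-1}+\widehat{\operatorname{Var}}(\hat\sigma_1)\,\theta_T\theta_T^\top$, using the last round and the sample variance over $E_T$.

An inverse that does not exist or has norm above $n$ is replaced by zero. A step whose fitting fold has fewer than $Tm$ observations in some cell returns zero. Ties in a minimization are broken by least norm. Every optimization problem in the algorithm is convex and of fixed dimension.

## 4 Theoretical Results

Stochastic orders and limits below hold along every sequence of laws in $\mathcal P$, unless a particular law is specified.

### 4.1 Convergence Analysis

With the weights evaluated at the true triple, define the influence function
$$\mathrm{IF}(x,z,y)=(\mathcal I_k^{-1}\chi_1+\theta_*\chi_2)\{y-\mu(\sigma_*(x)\theta_*^\top z)\}+\theta_*\{\sigma_*(x)-1\}.$$

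**Theorem 1.** *Let Assumptions 1–3 hold with $\beta+\beta'>p/2$, and let $k$ be given by (8). For $0\le t<T$,*
$$\|\theta_t-\theta_*\|=O_P\Big(n^{-(t+1)\kappa}+\sqrt{\log n/n}\Big).$$
*The final iterate satisfies*
$$\theta_T-\theta_*=\frac1n\sum_{i=1}^n\mathrm{IF}(x_i,z_i,y_i)+o_P(n^{-1/2}).$$
*In particular, $\|\theta_T-\theta_*\|^2=O_P(1/n)$.*

The reward is therefore estimated at the parametric rate of LLS, even when the rationality can be estimated only at an arbitrarily slow polynomial rate.

#### 4.1.1 Challenges and Outline of Proof of Theorem 1

A local fit has approximation error $h^\beta$ and noise $m^{-1/2}$. By (3) and (5), the weights raise the sum of these errors to the power $k+1$. Balancing the two errors would still require $\beta>p/(2k)$.

We therefore treat them separately. The number of cells is close to $n$, so the approximation bias $h^{(k+1)\beta}$ is $o(n^{-1/2})$. The noise is then large, but the bias it causes has an expansion in powers of $1/m$, which the coefficients $\lambda_l$ cancel. The remaining error is independent across cells and averages out. Since $\sum_l\lambda_l=1$ and every local fit is consistent, this correction adds nothing to the limiting variance.

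### 4.2 Uncertainty Quantification of Reward Learning

**Theorem 2.** *Under the conditions of Theorem 1,*
$$\sqrt n\,V_k^{-1/2}(\theta_T-\theta_*)\xrightarrow{D}\mathcal N(0,I_d),\qquad\|\hat V-V_k\|\xrightarrow{p}0.$$
*Let $q_{1-\alpha/2}$ be the standard normal quantile. Uniformly over $\mathcal P$ and $v\neq0$, the interval*
$$v^\top\theta_T\pm q_{1-\alpha/2}\sqrt{v^\top\hat Vv/n}\tag{9}$$
*covers $v^\top\theta_*$ with probability tending to $1-\alpha$.*

The choice $v=\phi(s,a)$ gives an interval for the reward $r_{\theta_*}(s,a)$.

### 4.3 Optimality

For two laws in $\mathcal P$, let
$$\operatorname{dist}(P,P')=\|\theta-\theta'\|+\|\sigma-\sigma'\|_\infty+\|f-f'\|_\infty+\sup_x\|Q_x-Q_x'\|_{\mathrm{TV}}.$$
Call $P_*$ *interior* if the bounds on $\|\theta_*\|$, $\|\sigma_*\|_\beta$, $\inf f$ and $\sup f$ are strict.

Call an estimator $\hat\theta_n$ *locally uniform at $P_*$ with limit $Z$* if $\sqrt n\{\hat\theta_n-\theta(P_n)\}\xrightarrow{D}Z$ under every sequence $P_n\in\mathcal P$ with $\operatorname{dist}(P_n,P_*)\to0$. This is stronger than regularity along smooth parametric submodels, since it asks for validity over nearby members of the whole Hölder ball. By Theorem 2 and continuity of $V_k$, the estimator $\theta_T$ is locally uniform with $Z\sim\mathcal N(0,V_k)$.

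**Theorem 3.** *Let $P_*$ be interior with $\mathbb P(\sigma_*(x)=0)=0$, and let $k$ be given by (8).*

*(a) If an estimator is locally uniform at $P_*$ with a square-integrable limit $Z$, then $\operatorname{Cov}(Z)\succeq V_k$.*

*(b) If $p/(2\beta)\notin\{2,3,\dots\}$, then for every $v\in\mathbb R^d$ and $\varrho>0$,*
$$\liminf_{n\to\infty}\ \inf_{\hat\theta_n}\ \sup_{P\in\mathcal P:\ \operatorname{dist}(P,P_*)\le\varrho}n\,\mathbb E_P\big[v^\top\{\hat\theta_n-\theta(P)\}\big]^2\ \ge\ v^\top V_kv,$$
*where the infimum is over all estimators.*

*Both statements hold even if the laws $Q_x$ are known.*

Part (a) covers every $\beta>0$, including the points where $k$ changes. At those points we do not determine the minimax constant over all estimators.

The next theorem concerns the condition $\beta+\beta'>p/2$.

**Theorem 4.** *Suppose that $\beta\le p/4$ and $\beta+\beta'\le p/2$. Let $P_*$ be interior with $Q_x\equiv Q$, and suppose that $\mathcal Q$ contains every law between $Q/2$ and $2Q$. Then no estimator is locally uniform at $P_*$.*

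It remains to show that the matrices $V_k$ differ.

**Theorem 5.** *Fix a law in $\mathcal P$.*

*(a) We have $V_1\preceq V_2\preceq\cdots$ and $V_1\ne V_2$. If $x$ and $z$ are independent and $\sigma_*$ is not constant, then $V_k\ne V_{k+1}$ for every $k$.*

*(b) As $k\to\infty$, $v^\top V_kv$ tends to infinity if $v^\top\theta_*\ne0$, and stays bounded if $v^\top\theta_*=0$.*

When $\beta+\beta'>p/2$, Theorems 2 and 3 give the following optimal covariances.

| Smoothness of rationality | Optimal covariance |
|---|---|
| $\beta>p/4$ | $V_1$, the classical bound |
| $p/6<\beta\le p/4$ | $V_2$ |
| $p/(2k+2)<\beta\le p/(2k)$, $k\ge3$ | $V_k$ |

### 4.4 Finite-Dimensional Rationality Models

In the model of LLS itself, classical arguments suffice. Let $\sigma_*=\psi_0+\gamma_*^\top\psi$, where $z$ and $\bar\psi=(\psi_0,\psi^\top)^\top$ are bounded and of fixed dimension. Here we drop (2) and Assumptions 1–3.

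Write $\tau=(\theta,\gamma)$, and let $L_n$ be the average negative log-likelihood. The iterates $\tau_t$ of LLS take a gradient step on $L_n$ in $\theta$ and then one in $\gamma$, with step sizes $\eta_1$ and $\eta_2$.

**Proposition 1.** *(a) Suppose that the Fisher information $\mathcal I(\tau_*)$ is nonsingular. There are $b_0,\eta_0>0$ such that, for any $\eta_1,\eta_2\in(0,\eta_0]$, the following holds for some $C,c>0$ and $\rho\in(0,1)$. For $\delta\in(0,1)$, with probability at least $1-\delta-Ce^{-cn}$, every start within $b_0$ of $\tau_*$ gives*
$$\|\tau_t-\tau_*\|^2\le C\rho^t\|\tau_0-\tau_*\|^2+C\log(2/\delta)/n\qquad\text{for all }t.$$
*If $n\rho^t\to0$, then $\sqrt n(\tau_t-\tau_*)\xrightarrow{D}\mathcal N(0,\mathcal I(\tau_*)^{-1})$.*

*(b) Suppose that $\theta_*\ne0$ and $\bar\psi\otimes z$ has a nonsingular second-moment matrix. Then $\mathcal I(\tau_*)$ is nonsingular, and one logistic regression yields such a start with probability at least $1-Ce^{-cn}$.*

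## 5 Hypothesis Test and Pessimistic BoN Policy

### 5.1 Testing a Reward Difference

To test whether two responses have equal reward, take $v=\phi(s,a^{(0)})-\phi(s,a^{(1)})\neq0$ and reject when (9) excludes zero. The asymptotic level is $\alpha$, uniformly over $\mathcal P$. The variance in (9) includes the covariance of the two estimated rewards, which share $\theta_T$.

Under the null hypothesis, Theorem 5(b) bounds the limiting variance uniformly in $k$. Rough rationality therefore has a bounded cost for deciding between two nearly equal responses. Its cost for estimating a nonzero reward grows without bound as $\beta\to0$.

### 5.2 The Pessimistic BoN Policy

The pessimistic best-of-$N$ (BoN) policy of LLS selects the candidate with the largest lower confidence bound. By Theorems 1 and 2, the lower endpoint of (9) is within $O_P(n^{-1/2})$ of $r_{\theta_*}(s,a)$, uniformly in $(s,a)$. The reward lost against the best candidate is at most twice this error. The $n^{-1/2}$ suboptimality rate thus extends to all of $\mathcal P$.

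## 6 A Worked Example

Let $d=1$, and let $z$ be uniform on $[-1,1]$ and independent of $x$. Write $g_k(u,\theta)$ for $g$. Lemma 1 gives $\mathcal I_k^{-1}=\theta_*^2\bar g$, and rescaling gives $\theta^2g_k(u,\theta)=g_k(u\theta,1)$. Hence, by (S8) below, as $\theta_*\to0$,
$$V_k\longrightarrow g_k(0,1)=4\sum_{j=0}^{k-1}(4j+3)\,\{\mathrm{Leg}'_{2j+1}(0)\}^2,$$
where $\mathrm{Leg}_j$ is the Legendre polynomial. The first three values are $12$, $75$ and $3675/16$.

For Lipschitz rationality these correspond to $p\le3$, $p\in\{4,5\}$ and $p\in\{6,7\}$. In this weak-signal limit, the efficient interval lengths are in the ratio $1:2.5:4.375$.

---

# Supplementary Materials

Section S.1 proves Lemma 1. Sections S.2 and S.3 prove Theorems 1 and 2, Section S.4 proves Theorems 3–5, and Section S.5 proves Proposition 1. The letter $C$ denotes constants that do not depend on $n$.

## S.1 Proof of Lemma 1

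Since $\mu'(u)=1/\{4\cosh^2(u/2)\}$, the product formula for $\cosh$ gives
$$\omega(a)=\frac14\prod_{i\ge1}\Big(1+\frac a{(2i-1)^2\pi^2}\Big)^{-2}.$$
Hence $\omega$ is analytic off $(-\infty,-\pi^2]$, and $(-1)^j\omega^{(j)}(0)>0$ for all $j$. On $[0,\infty)$ we have $\omega'<0$, and $\omega$ tends to zero at infinity.

For every $u$, the function $r\mapsto b_j$ vanishes to order exactly $2j-1$ at zero. A nontrivial combination of the $b_j$ is therefore a nonzero analytic function of $r$. In the bounded range of $z$ it vanishes only on finitely many hyperplanes. Assumption 3 gives $G\succ0$, and continuity and compactness make the bounds uniform. The same reasoning applies to $Q[zz^\top]$.

From $b_1=rw$ we obtain $D\theta=uGe_1$ and $H\theta=uD^\top e_1$. Thus $S\theta=0$ and $c^\top\theta=u$. With (2), this gives $\bar c^\top\theta_*=1$ and $\mathcal I_k\theta_*=\bar c/\bar g$.

Completing the square yields
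$$Q[(uw\zeta^\top z+\nu^\top B)^2/w]=\zeta^\top S\zeta+\tilde\nu^\top G\tilde\nu,\qquad\tilde\nu=\nu+G^{-1}D\zeta.$$
The constraint in (7) becomes $\mathbb E\tilde\nu_1=\bar c^\top\zeta$. By Cauchy–Schwarz, the minimum of $\mathbb E\tilde\nu^\top G\tilde\nu$ is $(\bar c^\top\zeta)^2/\bar g$, attained at a multiple of $G^{-1}e_1$. This proves (7).

Since $B$ and $w$ depend on $z$ only through $r$, the same identity gives
$$\zeta^\top S\zeta\ge u^2\,Q[w\operatorname{Var}_Q(\zeta^\top z\mid r)].\tag{S1}$$
If $u\ne0$ and $\zeta\notin\mathbb R\theta$, the right side is positive. Otherwise $Q$ would be concentrated on a graph $\{\zeta^\top z=F(\theta^\top z)\}$, which is null by Fubini's theorem. Also $\theta_*^\top\mathcal I_k\theta_*=1/\bar g>0$, so $\mathcal I_k\succ0$.

This argument applies to every law of $(u,Q)$ on $[-A,A]\times\mathcal Q$ with $\mathbb Eu=1$. These laws form a weakly compact set, and $\mathcal I_k$ is jointly continuous in the law and $\theta_*$. The bounds are therefore uniform over $\mathcal P$. ∎

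## S.2 Proofs for Convergence

Constants in this section are uniform over $\mathcal P$. The choice of $\kappa$ ensures that
$$\max\{h^{\min(\beta,\beta',1)},m^{-1/2}\}\le n^{-\kappa},\qquad h^{(k+1)\beta}+h^{\beta+\beta'}+m^{-T}=o(n^{-1/2}),\qquad K\asymp n^{1-3\kappa}.\tag{S2}$$
The expected count of each cell in each $F_t$ is at least of order $n^{3\kappa}/\log n$. By Chernoff's bound and a union bound, all counts exceed $Tm$ with probability tending to one. When analyzing a fold $F_t$, we condition on its cell labels and assume that its counts exceed $Tm$.

After rescaling its cell, an observation is a point of a fixed bounded open box $\Omega\subset\mathbb R^{p+d+1}$. Let $\mathbb H$ be the dual of the Sobolev space $W^{p+d+1,2}(\Omega)$. It is a separable Hilbert space in which point masses are uniformly bounded. If $F(\gamma,\cdot)$ is jointly smooth in a parameter $\gamma$ and the observation, then $(\gamma,P)\mapsto P[F(\gamma,\cdot)]$ is smooth, with derivatives bounded on bounded sets.

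Let $P_j\in\mathbb H$ be the law of an observation in cell $j$. Let $P_{jl}$ be the empirical law of the first $lm$ observations of the fold in that cell. Given the labels, $P_{jl}$ is an average of $lm$ independent point masses with mean $P_j$, and different cells are independent. The moment inequality for bounded independent Hilbert-valued variables gives
$$\mathbb E\|P_{jl}-P_j\|^{2L}\le C_Lm^{-L}\qquad(L=1,2,\dots).\tag{S3}$$
In particular, $P_{jl}$ leaves a fixed ball around $P_j$ with probability smaller than any power of $1/n$.

**Lemma S1.** *Let $R:\mathbb H\to\mathbb R^{d+1}$ have bounded derivatives of orders $0,\dots,2T$ on a ball of fixed radius around $P_j$. Suppose that $\|R(P_{jl})\|\le Cn^3$ always. Then*
$$\sum_{l=1}^T\lambda_l\,\mathbb ER(P_{jl})=R(P_j)+O(m^{-T}).$$

*Proof.* By (S3), replacing $R$ by its Taylor polynomial of degree $2T-1$ at $P_j$ changes each expectation by $O(m^{-T})$.

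Consider a term of degree $i\ge1$, and put $N=lm$. Expand it as $N^{-i}$ times a sum over $i$-tuples of centered observations, and group the tuples by their pattern of equal indices. A pattern containing a singleton has mean zero. A pattern with $b\le i/2$ blocks occurs $N(N-1)\cdots(N-b+1)$ times. The expectation is therefore a polynomial in $1/N$ without constant term, whose coefficients are bounded and do not depend on $N$.

The $\lambda_l$ are the Lagrange weights at zero for the nodes $1/l$. Hence $\sum_l\lambda_l=1$ and $\sum_l\lambda_ll^{-i}=0$ for $1\le i<T$. Only powers of order at least $T$ remain. ∎

Now fix a round $t$. Write $\tilde\theta=\theta_{t-1}$, $\tilde r=\tilde\theta^\top z$ and $\Delta=\theta_*-\tilde\theta$. For $x$ in cell $j$, let $u_x^P$ and $Q_x^P$ be the results of the rationality step with the empirical law replaced by $P\in\mathbb H$. Thus
$$Q_x^P[F]=M(x)^\top P[MM^\top]^{-1}P[MF].$$

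**Lemma S2.** *Suppose that $\|\Delta\|\le Cn^{-\kappa}$. There is $\varepsilon_0>0$ such that the following hold for large $n$ and $\varepsilon:=\|P-P_j\|\le\varepsilon_0$.*

*(a) $|u_x^P-\sigma_*(x)|\le C(h^\beta+\|\Delta\|+\varepsilon)$.*

*(b) The matrices $G,D,H$ for $(u_x^P,\tilde\theta,Q_x^P)$ differ from those for $(u_x^P,\tilde\theta,Q_x)$ by at most $C(h^{\beta'}+\varepsilon)$.*

*(c) The value $u_x^P$ and the matrices $G^{-1},D,H$ for $(u_x^P,\tilde\theta,Q_x^P)$ are smooth in $P$, with derivatives of each order bounded uniformly in $x$, $j$ and $n$.*

*Proof.* The rescaled covariate has density between $A^{-2}$ and $A^2$, so $P_j[MM^\top]$ is uniformly nonsingular. So is $Q_x[zz^\top]$. The logistic loss under $P_j$ is therefore uniformly strongly convex on the compact constraint set, and this persists for small $\varepsilon$.

Let $\gamma^\circ$ represent the Taylor polynomial of $\sigma_*$ on the cell. Its approximation error is $O(h^\beta)$, and it lies at a fixed distance from the boundary of the constraint set. The gradient of the loss there is
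$$P[M\tilde r\{\mu(\gamma^{\circ\top}M\,\tilde r)-y\}]=O(h^\beta+\|\Delta\|+\varepsilon).$$
Strong convexity gives (a) and shows that the minimizer is interior when $\varepsilon_0$ is small. The implicit function theorem gives its smoothness, with uniform bounds.

The integrands defining $G,D,H$ range over a bounded family of smooth functions $F$. By Assumption 3, each $x\mapsto Q_x[F]$ is within $Ch^{\beta'}$ of the span of $M$ on the cell. Least squares under $P_j$ reproduces this span and is bounded in sup norm. Replacing $P_j$ by $P$ costs $C\varepsilon$. This proves (b). With Lemma 1, it shows that $G$ is uniformly invertible, and (c) follows by composition. ∎

**Lemma S3.** *If $\Delta=O_P(n^{-\kappa})$, then*
$$\theta_t-\theta_*=\frac1{|E_t|}\sum_{i\in E_t}\mathrm{IF}(x_i,z_i,y_i)+O_P(n^{-\kappa}\|\Delta\|)+o_P(n^{-1/2}).$$
*Moreover, $\hat{\mathcal I}-\mathcal I_k=O_P(n^{-\kappa})$, and the average of $(\hat\sigma_1-\sigma_*)^2$ over $E_t$ is $O_P(n^{-2\kappa})$.*

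*Proof.* The vector $\tilde\theta$ is independent of $F_t$ and $E_t$. By tightness, we may condition on it and assume that $\|\Delta\|\le Cn^{-\kappa}$.

Write $\sigma=\sigma_*(x)$, $r=\theta_*^\top z$ and $u=u_x^P$. Let $\chi=(\chi_1,\chi_2)\in\mathbb R^{d+1}$ be the weights for $(u,\tilde\theta,Q_x^P)$, and set
$$\Psi_P(x,z,y)=(0,u)+\chi(z)\{y-\mu(u\tilde r)\}.$$
Let $\Psi_*$ be the same expression at the true triple. Put $\hat\Psi=\sum_l\lambda_l\Psi_{P_{jl}}$ on cell $j$. Then $U=(U_1,U_2)$ is the average of $\hat\Psi$ over $E_t$.

*Step 1: fluctuation.* On the ball of Lemma S2, the quantities $\Psi_P,\chi,u,S,c,g$ differ from their true values by at most $C(n^{-\kappa}+\varepsilon)$. Off that ball, their empirical versions are at most $Cn^3$ by the convention on inverses. By (S3), their mean squared errors at a fresh observation are $O(n^{-2\kappa})$. This proves the last two assertions of the lemma. Chebyshev's inequality, conditionally on $F_t$, also gives
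$$U=\frac1{|E_t|}\sum_{i\in E_t}\Psi_*(x_i,z_i,y_i)+\mathbb E[\hat\Psi-\Psi_*\mid F_t]+O_P(n^{-\kappa}|E_t|^{-1/2}).\tag{S4}$$
The last term is $o_P(n^{-1/2})$.

*Step 2: conditional mean.* We have the exact decomposition
$$\mathbb E[\Psi_P-\Psi_*\mid x]=Q_x[\chi\{\mu(\sigma r)-\mu(\sigma\tilde r)\}]+R_x(P),$$
$$R_x(P)=(0,u-\sigma)+Q_x[\chi\{\mu(\sigma\tilde r)-\mu(u\tilde r)\}].$$
On the ball, (5) shows that the first term is
$$(S\Delta,\ c^\top\Delta)+O\{\|\Delta\|(n^{-\kappa}+\varepsilon)\},$$
with $S$ and $c$ at the true triple.

For the second term, apply (3) with $u'=\sigma$. By (5), $Q_x^P[\chi B^\top]\nu=(0,\sigma-u)$. Therefore
$$R_x(P)=(Q_x-Q_x^P)[\chi B^\top]\,\nu+O(|u-\sigma|^{k+1}),\qquad\|\nu\|\le C|u-\sigma|.$$
By (4), the matrix multiplying $\nu$ is a bounded linear function of the differences in $G$ and $D$ from Lemma S2(b). Hence
$$\|R_x(P)\|\le C(h^\beta+\|\Delta\|+\varepsilon)^{k+1}+C(h^\beta+\|\Delta\|+\varepsilon)(h^{\beta'}+\varepsilon).\tag{S5}$$

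*Step 3: the remainder.* Let
$$\mathcal R=\sum_{j=1}^K\int_{\text{cell }j}\sum_{l=1}^T\lambda_lR_x(P_{jl})f(x)\,dx.$$
Lemma S2(c) allows us to apply Lemma S1 to $R_x$. Using (S5) at $\varepsilon=0$ and then (S2), we get
$$\|\mathbb E\mathcal R\|\le C\big(h^{(k+1)\beta}+h^{\beta+\beta'}+m^{-T}+n^{-\kappa}\|\Delta\|\big)=o(n^{-1/2})+Cn^{-\kappa}\|\Delta\|.$$
Next, (S3) and (S5) give $\mathbb E\|R_x(P_{jl})\|^2\le Cn^{-4\kappa}$. The cells are independent and each has probability at most $A/K$. Thus
$$\mathbb E\|\mathcal R-\mathbb E\mathcal R\|^2\le CK^{-1}n^{-4\kappa}\le Cn^{-1-\kappa}.$$
Together with (S4), these bounds yield
$$U=\frac1{|E_t|}\sum_{i\in E_t}\Psi_*(x_i,z_i,y_i)+(\bar S\Delta,\ \bar c^\top\Delta)+O_P(n^{-\kappa}\|\Delta\|)+o_P(n^{-1/2}).$$

*Step 4: the update.* Since $\mathbb E\Psi_*=(0,1)$, both $U_1$ and $U_2-1$ are $O_P(\|\Delta\|+|E_t|^{-1/2})$. Up to the error claimed in the lemma, it follows that
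$$\theta_t=\tilde\theta+\mathcal I_k^{-1}U_1+(U_2-1)\theta_*.$$
By Lemma 1,
$$\mathcal I_k^{-1}\bar S+\theta_*\bar c^\top=\mathcal I_k^{-1}(\bar S+\bar c\,\bar c^\top/\bar g)=I_d.$$
The terms linear in $\Delta$ therefore move $\tilde\theta$ to $\theta_*$, and the remaining sum is the average of $\mathrm{IF}$. ∎

### Proof of Theorem 1

Let $x^j$ be the center of cell $j$. The initial logistic loss under $P_j$ is uniformly strongly convex on the ball of radius $A^2$. Its gradient at the feasible point $\sigma_*(x^j)\theta_*$ is $O(h^{\min(\beta,1)})$. As in Lemma S2, the fitted vector is within $C(n^{-\kappa}+\|P_{j1}-P_j\|)$ of this point. The bound remains true for large $\|P_{j1}-P_j\|$, because both vectors are bounded.

The frequency-weighted average of $\sigma_*(x^j)$ is $1+O_P(n^{-\kappa})$ by (2). With (S3), this gives $\theta_0-\theta_*=O_P(n^{-\kappa})$.

The influence function is bounded and centered, so induction with Lemma S3 proves the bound for $t<T$. Since $T\kappa\ge1/2$, we have $\theta_{T-1}-\theta_*=O_P(\sqrt{\log n/n})$. One more application of the lemma gives the expansion with an average over $E_T$. As $|E_T|/n\to1$, this average differs from the full-sample average by $o_P(n^{-1/2})$. ∎

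## S.3 Proof of Theorem 2

The residual has conditional mean zero and conditional variance $w$. By (5),
$$\operatorname{Cov}(\mathrm{IF})=\mathcal I_k^{-1}\bar S\,\mathcal I_k^{-1}+\bar g\,\theta_*\theta_*^\top+\operatorname{Var}(\sigma_*(x))\,\theta_*\theta_*^\top.$$
Since $\theta_*=\mathcal I_k^{-1}\bar c/\bar g$, the first two terms sum to $\mathcal I_k^{-1}$. Thus $\operatorname{Cov}(\mathrm{IF})=V_k$.

By Lemma 1, $\mathrm{IF}$ is uniformly bounded and $V_k$ is uniformly nonsingular. Theorem 1 and Lindeberg's theorem give the normal limit along every sequence in $\mathcal P$. Lemma S3 gives consistency of $\hat V$. Slutsky's theorem, applied along any sequence of unit vectors $v$, gives the coverage. ∎

## S.4 Proofs for Optimality

Fix an interior law $P_*$. Write $\sigma=\sigma_*(x)$, $r=\theta_*^\top z$, and
$$\mu_i=\frac1{i!}\,\partial_u^i\mu(ur)\Big|_{u=\sigma}.$$
A *direction* consists of a vector $\zeta$, a smooth function $\gamma_1(x)$, continuous functions $\gamma_2(x),\dots,\gamma_k(x)$, and a bounded centered function $\ell(x)$. Its score and drift are
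$$\mathcal S=\ell(x)+\frac{y-\mu(\sigma r)}w\Big\{\sigma w\,\zeta^\top z+\sum_{i=1}^k\gamma_i(x)\mu_i\Big\},\qquad\dot\theta=\zeta+\theta_*\,\mathbb E[\gamma_1+\ell\sigma].$$
The terms with $i\ge2$ do not arise from smooth submodels. The next lemma produces them by mixing over the Hölder ball. In this section $t$ is a real parameter, and the grid is new.

**Lemma S4.** *Let $k$ be given by (8). Fix a direction and $J>\mathbb E\mathcal S^2$. There is $t_0>0$ and, for large $n$, there are priors $\Pi_{n,t}$ on $\mathcal P$, $|t|\le t_0$, with the following properties, uniformly in $t$.*

1. *Their supports shrink to $P_*$ in $\operatorname{dist}$.*
2. *$\sqrt n\{\theta(P)-\theta_*\}-t\dot\theta\to0$ in $L^2(\Pi_{n,t})$.*
3. *The mixtures $\int P^{\otimes n}\,d\Pi_{n,t}$ have positive densities that are smooth in $t$, with Fisher information at most $J$.*

*If $p/(2\beta)\notin\{2,3,\dots\}$, then $t_0$ may be arbitrarily large.*

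*Proof. Construction.* Fix a small $\eta\in(0,1)$. Use cells of side $h=1/\lceil(n/\eta)^{1/p}\rceil$, so their number satisfies $K\ge n/\eta$. Let $\varphi$ be, on each cell, a rescaled copy of one smooth function with values in $[0,1]$ that vanishes near the boundary and equals one on a fraction at least $1-\eta$ of the volume. Put $\epsilon=c_0h^\beta$.

Choose polynomials $L_1,\dots,L_k$ with
$$\frac12\int_{-1}^1L_i(\xi)\,\xi^l\,d\xi=\mathbf 1\{l=i\},\qquad0\le l\le k.$$
They exist because the Gram matrix of the monomials is invertible. Draw independent variables $\xi_j\in[-1,1]$ whose densities relative to the uniform law are
$$1+\frac t{\sqrt n}\sum_{i=2}^k\gamma_i(x^j)\,\epsilon^{-i}L_i(\xi).\tag{S6}$$
For $k\ge2$ we have $k\beta/p\le1/2$, so $\sqrt n\epsilon^k$ is bounded below. Thus (S6) is a density for $|t|\le t_0$ if $t_0$ is small. If $k\beta/p<1/2$, then $\sqrt n\epsilon^k\to\infty$ and any $t_0$ is allowed. For $k=1$ the sum is empty. In every case $\mathbb E\xi_j=0$.

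Keep $Q_x$ fixed. For $x$ in cell $j$, set
$$f_t=f\Big(1+\frac{t\ell}{\sqrt n}\Big),\qquad\vartheta_t=\theta_*+\frac{t\zeta}{\sqrt n},\qquad\varsigma_t(x)=\sigma_*(x)+\frac{t\gamma_1(x)}{\sqrt n}+\epsilon\,\xi_j\varphi(x).$$
With $a_t=\int\varsigma_tf_t$, the normalized parameters are $\theta=a_t\vartheta_t$ and $\sigma=\varsigma_t/a_t$.

The bumps have Hölder norm at most $C_\eta c_0$, and $a_t\to1$ uniformly in $\xi$. For small $c_0$, the interior condition places all these laws in $\mathcal P$ and gives property 1. Furthermore,
$$a_t=1+\frac t{\sqrt n}\mathbb E[\gamma_1+\ell\sigma_*]+O(n^{-1})+\epsilon\sum_j\xi_j\int_{\text{cell }j}\varphi f_t.$$
The last term is centered, with variance at most $A\epsilon^2/K=o(1/n)$. This gives property 2.

*Information.* Condition on all pairs $(x_i,z_i)$. The responses in different cells are independent under the mixture.

For a cell with $N$ observations, let $\mathcal L_j(e,t)$ be the likelihood of its responses when $\epsilon\xi_j$ is replaced by $e$. For $|e|\le\epsilon$ and large $n$, we have $\mathcal L_j\ge C^{-N}$. Its derivatives in $e$ up to order $k+1$, and $\sqrt n\,\partial_t\mathcal L_j$, are at most $C^N$ in absolute value. Here $C$ does not depend on $\eta$, $c_0$ or $t_0$.

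Let $\bar{\mathcal L}_j(t)$ be the average of $\mathcal L_j(\epsilon\xi_j,t)$ under (S6). Taylor's formula and the definition of $L_i$ give
$$\sqrt n\,\partial_t\bar{\mathcal L}_j=\mathbb E_{\xi_j}\big[\sqrt n\,\partial_t\mathcal L_j(\epsilon\xi_j,t)\big]+\sum_{i=2}^k\gamma_i(x^j)\frac{\partial_e^i\mathcal L_j(0,t)}{i!}+O(\epsilon C^N).$$
The large factors $\epsilon^{-i}$ have cancelled. Consequently the cell score $W_j=\sqrt n\,\partial_t\log\bar{\mathcal L}_j$ is zero if $N=0$, and satisfies $|W_j|\le C^N$ in general. If $N=1$ and the observation has $\varphi(x)=1$, then $W_j=\mathcal S-\ell(x)+o(1)$, uniformly.

The $W_j$ are conditionally independent and centered. The total Fisher information is therefore
$$\mathbb E\ell^2+o(1)+\frac1n\sum_j\mathbb E_tW_j^2.$$
The law of one observation tends to $P_*$ in total variation, and $\varphi(x)\ne1$ has probability at most $A\eta$. So the cells with $N=1$ contribute at most $\mathbb E(\mathcal S-\ell)^2+C\eta+o(1)$. The cells with $N\ge2$ contribute at most
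$$\frac Kn\sum_{N\ge2}C^{2N}\frac{(An/K)^N}{N!}\le C'\,\frac nK\le C'\eta.$$
Since $\mathbb E\mathcal S^2=\mathbb E\ell^2+\mathbb E(\mathcal S-\ell)^2$, a small $\eta$ gives property 3. ∎

### Proof of Theorem 3

*Step 1: a bound for each direction.* Fix $v$, a direction and $J>\mathbb E\mathcal S^2$. Let $F$ be bounded and smooth with bounded derivative, and put $X_n=\sqrt n\,v^\top(\hat\theta_n-\theta_*)$.

For a locally uniform estimator, properties 1 and 2 of Lemma S4 imply that
$$\mathbb E_tF(X_n)\to\mathbb EF(v^\top Z+t\,v^\top\dot\theta),$$
and likewise for $F^2$. Indeed, convergence along every sequence tending to $P_*$ implies uniform convergence over the shrinking supports.

Property 3 and Cauchy–Schwarz give $|\partial_t\mathbb E_tF(X_n)|\le\{J\,\mathbb E_tF(X_n)^2\}^{1/2}$. Integrate from $0$ to $t$, let $n\to\infty$, divide by $t$, and let $t\to0$. We obtain
$$(v^\top\dot\theta)^2\,\{\mathbb EF'(v^\top Z)\}^2\le J\,\mathbb EF(v^\top Z)^2.\tag{S7}$$
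Take $F(a)=R\tanh\{(a-\mathbb Ev^\top Z)/R\}$ and let $R\to\infty$. This gives
$$\operatorname{Var}(v^\top Z)\ge(v^\top\dot\theta)^2/J.$$

For part (b), give $t$ the prior density $t_0^{-1}\cos^2\{\pi t/(2t_0)\}$ on $[-t_0,t_0]$, whose Fisher information is $\pi^2/t_0^2$. By the van Trees inequality (Gill and Levit, 1995), every estimator of $t\,v^\top\dot\theta$ has Bayes quadratic risk at least
$$\frac{(v^\top\dot\theta)^2}{J+\pi^2/t_0^2}.$$
Property 2 and Minkowski's inequality transfer this bound asymptotically to $\sqrt n\,v^\top\{\theta(P)-\theta_*\}$. By property 1, the priors are eventually supported within distance $\varrho$. Letting $t_0\to\infty$ gives the lower bound $(v^\top\dot\theta)^2/J$.

*Step 2: the least favorable direction.* It remains to find, for $v\neq0$, directions for which $v^\top\dot\theta$ and $\mathbb E\mathcal S^2$ both approach $v^\top V_kv$. Set
$$\zeta=\mathcal I_k^{-1}v,\qquad\ell=(v^\top\theta_*)(\sigma_*-1),\qquad\nu(x)=G^{-1}\{(v^\top\theta_*)e_1-D\zeta\}.$$
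By (4),
$$v^\top\mathrm{IF}=\ell+\frac{y-\mu(\sigma r)}w\{\sigma w\,\zeta^\top z+\nu^\top B\}.$$
By Lemma 1, $\mathbb E\nu_1=(v^\top\theta_*)\bar g-\bar c^\top\mathcal I_k^{-1}v=0$.

We have $\mu_1=b_1$. The chain rule expresses $(\mu_2,\dots,\mu_k)$ as a triangular transform of $(b_2,\dots,b_k)$, with diagonal entries $(2\sigma)^{i-1}/i!$. On $\{|\sigma|\ge\eta'\}$, the sum $\sum_{j\ge2}\nu_jb_j$ is thus a combination of $\mu_2,\dots,\mu_k$ with bounded coefficients depending on $x$.

Set those coefficients to zero elsewhere, and approximate them and $\nu_1$ in $L^2$ by smooth functions. Because $\mathbb P(\sigma=0)=0$, letting $\eta'\to0$ gives directions with $\mathcal S\to v^\top\mathrm{IF}$ in $L^2$ and $\mathbb E\gamma_1\to0$. Along these directions,
$$\mathbb E\mathcal S^2\to v^\top V_kv,\qquad v^\top\dot\theta\to v^\top\mathcal I_k^{-1}v+(v^\top\theta_*)^2\operatorname{Var}(\sigma_*(x))=v^\top V_kv.$$
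Both parts follow. The laws $Q_x$ were never perturbed. ∎

### Proof of Theorem 4

We correlate the bumps in the rationality with bumps in the assignment, so that the score of a single observation vanishes.

Here $k\ge2$. Put $N_*(x,z)=r\tanh(\sigma r/2)/2$, so that $\mu_2=-wrN_*$. The ratio $N_*/\sigma$ extends continuously to $\sigma=0$ and is positive for $r\ne0$. Hence
$$\gamma_2(x)=\frac1{Q[N_*/\sigma]},\qquad\upsilon(x,z)=\gamma_2(x)N_*(x,z)-\sigma$$
are continuous and bounded, and $Q[\upsilon(x,\cdot)]=0$.

Use the construction of Lemma S4 with this $\gamma_2$, with $\zeta=\theta_*$, and with all other components zero. Then $\dot\theta=\theta_*$. In addition, let $\epsilon'=c_0h^{\beta'}$ and perturb the assignment on cell $j$ to
$$Q_x(dz)=\{1+\epsilon'\xi'_j\,\varphi(x)\,\upsilon(x^j,z)\}\,Q(dz),\qquad\xi_j'\in\{-1,1\}.$$
Assumption 3 holds for small $c_0$, since $A>1$.

Draw the pairs $(\xi_j,\xi'_j)$ independently. Relative to a uniform variable and an independent fair sign, give them the density
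$$1+\frac t{\sqrt n}\Big\{\gamma_2(x^j)\,\epsilon^{-2}L_2(\xi)+(\epsilon\epsilon')^{-1}L_1(\xi)\,\xi'\Big\}.$$
This is positive for small $t_0$, because $2\beta\le p/2$ and $\beta+\beta'\le p/2$. We still have $\mathbb E\xi_j=0$, so properties 1 and 2 are unchanged.

For the information, condition only on the covariates. Include the densities of the $z_i$ relative to $Q$ in the cell likelihood $\mathcal L_j(e,e',t)$, where $e'$ replaces $\epsilon'\xi'_j$. The factor $L_1(\xi)\xi'$ annihilates functions of $\xi$ alone and functions of $\xi'$ alone. The new term in $\sqrt n\,\partial_t\bar{\mathcal L}_j$ is therefore
$$\partial_e\partial_{e'}\mathcal L_j(0,0,t)+O\{(\epsilon+\epsilon')C^N\}.$$
Thus $|W_j|\le C^N$ as before. For $N=1$ and $\varphi(x)=1$,
$$W_j=\{y-\mu(\sigma r)\}\,r\,(\sigma-\gamma_2N_*+\upsilon)+o(1)=o(1).$$
The Fisher information is at most $C\eta+o(1)$.

If a locally uniform estimator existed, (S7) would hold for every $J>0$. Taking $v=\theta_*$ and $F=\tanh$ makes its left side a fixed positive number and its right side at most $J$. This is a contradiction. ∎

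### Proof of Theorem 5

Write $g_k$ and $\bar g_k$ to show the dependence on $k$. Formula (7) gives $\mathcal I_{k+1}\preceq\mathcal I_k$, and hence $V_k\preceq V_{k+1}$. We also have
$$\theta_*^\top\mathcal I_k\theta_*=1/\bar g_k,\qquad1/g_k=\min_{\nu_1=1}\nu^\top G\nu.$$
Thus $g_k$ is nondecreasing, and $\bar g_{k+1}>\bar g_k$ implies $V_{k+1}\ne V_k$.

*(a)* Since $G_{12}=Q_x[r^4\omega'(\sigma^2r^2)]<0$, we have $1/g_2=G_{11}-G_{12}^2/G_{22}<1/g_1$ at every $x$. Hence $V_1\ne V_2$.

Under independence, $g_k$ is a real-analytic function of $u$ alone. At $u=0$, every $\nu^\top B$ has the form $rO(r^2)$ for a polynomial $O$ of degree less than $k$, with $\nu_1=4O(0)$ and $\nu^\top G\nu=4\,\mathbb E[r^2O(r^2)^2]$. Let $O_j$ be the orthonormal polynomials for the inner product $\mathbb E[r^2O(r^2)\tilde O(r^2)]$. Then
$$g_k(0)=4\sum_{j=0}^{k-1}O_j(0)^2.\tag{S8}$$
The underlying measure has infinite support in $[0,\infty)$, so all zeros of $O_j$ are positive. Hence $g_{k+1}(0)>g_k(0)$.

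By analyticity, $g_{k+1}-g_k$ has finitely many zeros in $[-A,A]$. A nonconstant continuous $\sigma_*$ avoids them on a nonempty open set. Therefore $\bar g_{k+1}>\bar g_k$.

*(b)* Suppose that $g_k$ stays bounded at some $x$. By (5), the weights $\chi_2$ are then bounded in $L^2(Q_x)$. A weak limit point $\chi$ satisfies $Q_x[\chi b_j]=\mathbf 1\{j=1\}$ for all $j\ge1$.

The function $a\mapsto Q_x[\chi\,r\,\omega(ar^2)]$ is analytic near $[0,\infty)$. At $a=\sigma_*(x)^2$ it equals one and all its derivatives vanish, so it is identically one. But it tends to zero as $a\to\infty$ by dominated convergence, a contradiction.

Thus $g_k\to\infty$ at every $x$, and $\bar g_k\to\infty$ by monotone convergence. Cauchy–Schwarz gives
$$v^\top V_kv\ge\frac{(v^\top\theta_*)^2}{\theta_*^\top\mathcal I_k\theta_*}=(v^\top\theta_*)^2\,\bar g_k,$$
which diverges if $v^\top\theta_*\ne0$.

Finally, (S1) gives $\mathcal I_k\succeq S_\infty:=\mathbb E[\sigma^2w\operatorname{Cov}(z\mid x,r)]$, and the kernel of $S_\infty$ is $\mathbb R\theta_*$. If $v^\top\theta_*=0$, then $v^\top V_kv=v^\top\mathcal I_k^{-1}v\le v^\top S_\infty^{+}v$ for every $k$, where $S_\infty^+$ is the pseudoinverse. ∎

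## S.5 Proof of Proposition 1

*(a)* The third derivatives of $L_n$ are bounded near $\tau_*$. Apply Hoeffding's inequality to the entries of $\nabla^2L_n(\tau_*)$. It follows that there are constants $R,\lambda,\Lambda>0$ such that, with probability at least $1-Ce^{-cn}$,
$$\lambda I\preceq\nabla^2L_n\preceq\Lambda I\quad\text{on }\mathcal B=\{\|\tau-\tau_*\|\le R\}.$$
Take $\eta_0=1/\Lambda$, and choose $b_0$ with $b_0(1+4\sqrt{\Lambda/\lambda})<R$.

The minimizer $\hat\tau$ over $\mathcal B$ satisfies $\|\hat\tau-\tau_*\|\le\|\nabla L_n(\tau_*)\|/\lambda$. By Hoeffding's inequality, this is at most $b_0$ except with probability $Ce^{-cn}$, and at most $C\sqrt{\log(2/\delta)/n}$ except with probability $\delta$. In particular, $\hat\tau$ is an interior stationary point.

The start belongs to $\mathcal B_0=\{\tau\in\mathcal B:L_n(\tau)-L_n(\hat\tau)\le2\Lambda b_0^2\}$. Points of $\mathcal B_0$ are within $2b_0\sqrt{\Lambda/\lambda}$ of $\hat\tau$, and a block step from such a point has at most this length. The step stays in $\mathcal B$ and lowers $L_n$ by at least $\eta_j/2$ times the squared norm of its block gradient. All iterates therefore remain in $\mathcal B_0$.

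Let $d_\theta,d_\gamma$ be the two block gradients used in one sweep from $\tau_t$. Smoothness gives $\|\nabla_\gamma L_n(\tau_t)\|\le\|d_\gamma\|+\|d_\theta\|$, so
$$\|\nabla L_n(\tau_t)\|^2\le3(\|d_\theta\|^2+\|d_\gamma\|^2).$$
Strong convexity gives $\|\nabla L_n(\tau_t)\|^2\ge2\lambda\{L_n(\tau_t)-L_n(\hat\tau)\}$. The excess loss thus contracts by the factor $\rho=1-\lambda\min(\eta_1,\eta_2)/3$ in each sweep, and
$$\|\tau_t-\hat\tau\|^2\le(\Lambda/\lambda)\,\rho^t\|\tau_0-\hat\tau\|^2.$$
The stated bound follows by the triangle inequality.

Expanding $\nabla L_n(\hat\tau)=0$ gives $\sqrt n(\hat\tau-\tau_*)=-\mathcal I(\tau_*)^{-1}\sqrt n\,\nabla L_n(\tau_*)+o_P(1)$. The central limit theorem yields the normal limit, which passes to $\tau_t$ when $n\rho^t\to0$.

*(b)* The logit is $\bar\psi^\top\Theta z$, where $\Theta=(1,\gamma^\top)^\top\theta^\top$. When $\theta_*\ne0$, the derivative of $\tau\mapsto\Theta$ at $\tau_*$ is injective: the first row determines the change in $\theta$, and the other rows then determine the change in $\gamma$. The logistic weights are bounded below, so the second-moment condition gives $\mathcal I(\tau_*)\succ0$.

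Logistic regression on $\bar\psi\otimes z$ estimates $\Theta$ without a rank constraint. Its loss is convex and its information is nonsingular. The localization argument of part (a) shows that its global minimizer $\hat\Theta$ is within any fixed distance of the truth, with probability at least $1-Ce^{-cn}$.

Let $\theta_0^\top$ be the first row of $\hat\Theta$ and $\hat\Theta'$ the remaining rows. Set $\gamma_0=\hat\Theta'\theta_0/\|\theta_0\|^2$. This map is continuous at the truth and returns $\tau_*$ there, so it gives the required start. ∎
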